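\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\past}{\mathrm{past}}

\begin{document}
\title{Optimal error exponents for partially adaptive treatment strategies with unmodeled interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partially adaptive treatment strategies base each decision on a few retained covariates, although many more may be needed to control confounding. Weighting allows such strategies to be estimated without modeling the interactions between treatment and the other confounders. We determine what this costs when the number $K$ of time-points is large. We assume binary treatments, a bounded outcome, no unmeasured confounding, categorical retained covariates, and blips that depend only on the recent retained history. The covariate-treatment process must satisfy uniform positivity and a loss-of-memory condition, and may feature treatment-confounder feedback. For every such process and every $r>0$, the minimax regret with $e^{rK}$ patients is $\exp\{-K\cE(r)+O(K^{2/3})\}$. The exponent $\cE$ is given by the smallest R\'enyi divergence rates between a partially adaptive strategy and the observed practice. Learning is possible above the corresponding Kullback--Leibler rate and impossible below it. The exponent depends on which covariates enter the blip model, not on which of them are used for tailoring, and removing covariates from the model never improves it. A second exponent applies when the blip parameters are shared across time. We construct estimators of the blips that attain both exponents from the treatment probabilities alone, and a double robust version for time-specific blips. In an example, the usual stabilized weights degenerate at sample sizes exponentially larger than those our estimators need.
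\end{abstract}

\section{Introduction}\label{s:intro}

The care of a chronic disease involves a long sequence of treatment decisions. An adaptive treatment strategy specifies how each of them should depend on what is known about the patient. G-estimation (Robins, 2004) and dynamic weighted ordinary least squares (Wallace and Moodie, 2015) estimate the best strategy through a model for the blips, which are the effects of each treatment when later treatments are optimal. These methods tolerate a misspecified treatment model or treatment-free model, provided that the blips are correctly specified.

Talbot, Moodie and Diorio (2021) stressed that this proviso covers every interaction between treatment and a confounder, even when the goal is a partially adaptive treatment strategy (PATS) that uses few covariates. Two routes are then available. One can model all interactions and average over the unwanted covariates, as those authors propose. Alternatively, one can leave these interactions unmodeled and remove the resulting confounding by inverse probability of treatment weighting (IPTW; van der Laan and Robins, 2003). Talbot et al suggested that tailoring on few variables may improve precision, because there are fewer parameters to estimate. They asked whether it also lowers the risk of selecting a poor strategy.

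With many time-points, the answer depends on the cost of weighting. Cumulative weights are known to be unstable. The standard remedy is to stabilize them with a numerator that predicts treatment from the retained variables (Robins, Hern\'an and Brumback, 2000). Other proposals balance the covariates directly (Imai and Ratkovic, 2015; Kallus and Santacatterina, 2018) or weight over part of the follow-up (Seya, Taguri and Ishii, 2024). These works do not determine how much of the instability is unavoidable. Sharp limits are known for evaluating \emph{one given} strategy. Importance sampling needs a sample size exponential in a Kullback--Leibler divergence (Chatterjee and Diaconis, 2018), and minimax risks are available for a single decision (Wang, Agarwal and Dud\'ik, 2017; Ma et al, 2021) and for mixing partially observed processes (Hu and Wager, 2023). A blip model changes the problem, because it allows information to be borrowed across strategies. The regret bounds of Sakaguchi (2024) have the optimal order in the sample size, but do not identify the optimal dependence on the number of time-points under such a model.

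In this paper, we find the optimal exponential rate of the regret at every exponential sample size (Theorem~\ref{t:main}), and the threshold at which learning becomes possible (Theorem~\ref{t:threshold}). The results concern binary treatments, a bounded outcome, categorical retained covariates and blips of limited memory, under assumptions A.1--A.4 below. They hold for each covariate-treatment process separately, and the lower bounds apply to all estimators. They answer the question of Talbot et al on the exponential scale. For a given blip model, tailoring on fewer variables brings no gain. Removing variables from the blip model brings no gain either, and it can multiply the required sample size by a factor exponential in $K$. We also show that sharing parameters across time can lower the threshold. The optimal weights then alter the distribution of the retained covariates as well as that of the treatments.

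Section~\ref{s:notation} introduces the notation. The optimal exponents are given in Section~\ref{s:limits}. In Section~\ref{s:estimation}, we construct estimators that attain them and study double robustness. Section~\ref{s:illustration} gives closed forms for independent time-points and a comparison with the usual stabilized weights. Section~\ref{s:discussion} discusses the scope of the results. Proofs are in Appendices~A--F.

\section{Notation and review of partially adaptive treatment strategies}\label{s:notation}

\subsection{Notation}

We observe $n$ independent copies of $(X_1,A_1,\dots,X_K,A_K,Y)$. The treatments $A_j$ are in $\{0,1\}$, the outcome $Y$ is in $[-1,1]$, and larger outcomes are better. The covariates are $X_j=(V_j,W_j)$. The \emph{retained} covariates $V_j$ enter the blip model and take values in a finite set $\cV$. The \emph{omitted} covariates $W_j$ take values in any standard Borel space. They are measured, but their interactions with treatment are not modeled. With overbars denoting histories, let
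\[
H_j=(\bar X_j,\bar A_{j-1}),\qquad O_j=(H_j,A_j),\qquad H_j^*=(\bar V_j,\bar A_{j-1}),\qquad O_j^*=(H_j^*,A_j).
\]
Let $f_j$ be the conditional law of $X_j$ given $O_{j-1}$, and let $g_j(a|h)=P(A_j=a|H_j=h)$. We call the sequence $(f_j,g_j)_{j\ge1}$ the \emph{design}. It stays fixed as $K$ grows.

Given a past $o$, let $G_L(\cdot|o)$ be the product of the treatment probabilities over the next $L$ time-points. Let $F_L(\cdot|o)$ be the measure on these time-points that gives mass one to each treatment sequence and draws the covariates from the $f_j$. We drop $o$ when the past is empty. The observed law of $O_K$ is thus $G_KF_K$. Our assumptions are the following.
\begin{itemize}
\item[(A.1)] \emph{Consistency}: the observed covariates and outcome equal their counterfactual values under the treatments received.
\item[(A.2)] \emph{Sequential exchangeability}: given $H_j$, the treatment $A_j$ is independent of the later counterfactual covariates and outcome.
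\item[(A.3)] \emph{Uniform positivity}: for some $\eta>0$, $g_j(a|h)\ge\eta$ and $f_j(V_j=v|o)\ge\eta$ for all $j,a,h,v,o$.
\item[(A.4)] \emph{Loss of memory}: for some $\kappa\ge1$, every $L$ and every past $o$,
\[
\kappa^{-1}F_L\le F_L(\cdot|o)\le\kappa F_L,\qquad \kappa^{-1}G_L\le G_L(\cdot|o)\le\kappa G_L .
\]
\end{itemize}
For example, suppose that the design is a homogeneous Markov process of order $k$ satisfying A.3, and that the covariate densities are bounded above and away from zero. Then A.4 holds, because only the first $k$ factors of each product are affected by $o$. Treatment may affect later covariates, and omitted covariates may affect later retained ones.

A \emph{strategy} $q$ assigns $A_j=a$ with probability $q_j(a|H_j^*)$. We identify it with the function $q(O_K^*)=\prod_jq_j(A_j|H_j^*)$ and write $\cQ_K$ for the set of strategies. Under A.1--A.3, the law $P^q$ of the data under $q$ has density $\varpi_q=q(O_K^*)/G_K$ with respect to the observed law $P$. Expectations under $P^q$ are written $\E^q$.

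\subsection{Blips and regret}

Neither $\E^q[Y|O_K^*]$ nor the law of $V_{j+1}$ given $O_j^*$ under $P^q$ depends on $q$. We may therefore define
\[
Q_K(O_K^*)=\E^q[Y|O_K^*],\qquad Q_j(O_j^*)=\E^q\big[\max_aQ_{j+1}(H^*_{j+1},a)\,\big|\,O_j^*\big],\quad j=K-1,\dots,0,
\]
using any $q>0$. The partial blip is $\gamma_j^*(a,h)=Q_j(h,a)-Q_j(h,0)$. The corresponding regret function (Murphy, 2003) is $\mu_j=\max_a\gamma_j^*(a,H_j^*)-\gamma_j^*(A_j,H_j^*)$. Since $Q_j+\mu_j=\max_aQ_j(H_j^*,a)$, backward induction gives
\begin{equation}\label{e:blip}
\E^q\Big[Y+\sum_{k>j}\mu_k\,\Big|\,O_j^*\Big]=Q_j(O_j^*)\qquad\text{for all }q\in\cQ_K,\ 0\le j\le K.
\end{equation}
These blips average the omitted covariates over their law under the assigned treatments, as in Robins (2004) and van der Laan and Luedtke (2015). Talbot et al (2021) average over their observed conditional law, which is different in general when $j>1$. We use the former because, by (\ref{e:blip}) with $j=0$, maximizing these blips maximizes the mean outcome over $\cQ_K$.

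Let $Z_j=(V_{j-\ell},A_{j-\ell},\dots,V_{j-1},A_{j-1},V_j)$ be the recent retained history, padded with fixed values before time 1. We consider two models.
\begin{itemize}
\item In the \emph{time-specific model} $\cM_K$, $\gamma_j^*(a,H_j^*)=a\,\psi_j(Z_j)$ for unknown functions $\psi_1,\dots,\psi_K$.
\item In the \emph{shared model} $\cM_K^\circ$, in addition $\psi_1=\dots=\psi_K$.
\end{itemize}
Neither model places any other restriction on the law of $Y$ given $O_K$. The symbol $\circ$ always marks quantities that belong to the shared model. For instance, when $V_j$ is constant and $\ell=0$, $\cM_K^\circ$ is the marginal structural model that is linear in cumulative treatment.

The analyst may wish to tailor on less information than the model contains. Let $\cD_K\subseteq\cQ_K$ be any set of deterministic strategies that includes ``always treat'' and ``never treat.'' It could consist of the rules that use only one component of the current $V_j$. The regret of $d\in\cD_K$ is $\max_{d'\in\cD_K}\E^{d'}[Y]-\E^d[Y]$. The minimax regret is
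\[
\cR_K=\inf_{\hat d}\ \sup_{\cM_K}\ \E\big[\text{regret of }\hat d\,\big],
\]
and $\cR_K^\circ$ is defined likewise. The supremum is over outcome laws only. The design is held fixed, and the estimator $\hat d\in\cD_K$ may use it.

We measure the error of estimated blips by $\|\hat\psi-\psi\|=\sum_j\max_z|\hat\psi_j(z)-\psi_j(z)|$, where $z$ ranges over the possible values of $Z_j$. The plug-in regret functions satisfy $|\hat\mu_j-\mu_j|\le\max_z|\hat\psi_j(z)-\psi_j(z)|$. If $\hat d$ minimizes $\E^d[\sum_j\hat\mu_j]$ over $\cD_K$, then (\ref{e:blip}) gives
\begin{equation}\label{e:plugin}
\text{regret of }\hat d\ \le\ 2\|\hat\psi-\psi\|.
\end{equation}
When $\cD_K$ contains all rules based on $Z_j$, we can take $\hat d_j=I\{\hat\psi_j(Z_j)>0\}$, which does not require the covariate laws.

\section{The cost of unmodeled interactions}\label{s:limits}

\subsection{Two classes of weights}

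Strategies are not the only possible numerators for IPTW. Let $\cQ_K^\circ\supseteq\cQ_K$ be the set of all functions $w(O_K^*)\ge0$ for which $\varpi_w=w(O_K^*)/G_K$ has mean one, and let $P^w=\varpi_wP$. Such a numerator may also select patients according to their retained covariates. The law of $(O_K,Y)$ given $O_K^*$ is the same under every $P^w$.

For $0<\lambda\le1$, define
\begin{equation}\label{e:U}
\Omega_K(\lambda)=\min_{w\in\cQ_K}\E\big[\varpi_w^{1+\lambda}\big],\qquad U(\lambda)=\lim_{K\to\infty}\frac{\log\Omega_K(\lambda)}{\lambda K}.
\end{equation}
Thus $U(\lambda)$ is the smallest R\'enyi divergence of order $1+\lambda$, per time-point, between a strategy and the observed practice. Appendix~A shows that the limit exists, lies in $[0,\log(1/\eta)]$ and is nondecreasing in $\lambda$. Put $U(0)=\lim_{\lambda\downarrow0}U(\lambda)$ and
\begin{equation}\label{e:E}
\cE(r)=\sup_{0<\lambda\le1}\ \frac{\lambda}{1+\lambda}\,\{r-U(\lambda)\}.
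\end{equation}
Then $0\le\cE(r)\le r/2$, and $\cE(r)>0$ exactly when $r>U(0)$. Define $\Omega_K^\circ$, $U^\circ$ and $\cE^\circ$ in the same way, with $\cQ_K^\circ$ in place of $\cQ_K$.

\subsection{Optimal exponents and thresholds}

\begin{theorem}\label{t:main}
Assume A.1--A.4. Fix $r>0$, and let $n=\lceil e^{rK}\rceil$ and $0\le\ell\le\sqrt K$. Let $\cD_K$ be any class as in Section~\ref{s:notation}. As $K\to\infty$,
\[
\cR_K=\exp\{-K\cE(r)+O(K^{2/3})\},\qquad \cR_K^\circ=\exp\{-K\cE^\circ(r)+O(K^{2/3})\}.
\]
The same formulas hold for the minimax values of $\E\|\hat\psi-\psi\|$. The implied constants depend only on $\eta$, $\kappa$, $|\cV|$ and $r$.
\end{theorem}

\begin{theorem}\label{t:threshold}
Under the conditions of Theorem~\ref{t:main},
\[
U(0)=\lim_{K\to\infty}\frac1K\min_{w\in\cQ_K}\KL(P^w\,\|\,P).
\]
If $r<U(0)$, then $\liminf_K\cR_K\ge1$. If $r>U(0)$, then $\cR_K\to0$ exponentially fast. The same statements hold for $U^\circ(0)$, $\cQ_K^\circ$ and $\cR_K^\circ$.
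\end{theorem}

Below the threshold, every estimator therefore loses about half the range of the outcome, or more, under some law in the model.

The intuition for the upper bound is that the data need not support the optimal strategy. It is enough that they support \emph{one} strategy in $\cQ_K$. Weighting recreates a study conducted under that strategy, and the blip model carries the information to all the others. In the shared model, the last blip is enough. That blip is conditional on the whole retained history, so selection on this history introduces no bias. This explains the larger class $\cQ_K^\circ$.

The lower bound must overcome two difficulties. First, an effect hidden on rarely observed histories must be equally large under all strategies, since it would otherwise violate the blip model. Second, a strategy can react to the retained covariates, so its log-weight is not a sum of independent terms, and $\lambda U(\lambda)$ is a minimum of convex functions whose convexity cannot be assumed. We handle this with an exponential change of measure whose parameter is updated during follow-up.

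\subsection{Choice of covariates}

The exponents depend neither on $\cD_K$ nor on $\ell$. Restricting the tailoring variables within a given model, or reducing the number of blip parameters by lowering $\ell$, can therefore change the minimax regret only by a factor $e^{O(K^{2/3})}$. The choice of retained covariates has a much larger effect.

\begin{corollary}\label{c:choice}
Assume A.1--A.4.
\begin{itemize}
\item[(i)] If $V_j$ is replaced by a fixed function of $V_j$, the design being unchanged, then $U$ and $U^\circ$ cannot decrease, and $\cE$ and $\cE^\circ$ cannot increase.
\item[(ii)] If each $g_j$ depends on $H_j$ only through $H_j^*$, then $U=U^\circ=0$ and $\cE(r)=\cE^\circ(r)=r/2$.
\item[(iii)] If $\mathrm{Var}\{g_j(1|H_j)\,|\,O_{j-1},V_j\}\ge\sigma^2$ almost surely for all $j$, then $U(0)\ge2\sigma^2$.
\end{itemize}
\end{corollary}

In the time-specific model, a subexponential sample size thus suffices when all determinants of treatment are retained. Omitting a determinant that satisfies (iii) with $\sigma>0$ makes an exponential sample size necessary.

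\section{Estimation of partially adaptive treatment strategies}\label{s:estimation}

\subsection{Combining blip models and optimal weights}\label{s:algorithm}

Let $L=\lceil\sqrt K\rceil$. Cut the time-points into consecutive blocks $I_1,\dots,I_B$ of length $L$, except that $I_1$ may be shorter. We call $I_{b-1}\cup I_b$ the $b$th \emph{window}, with $I_0=\varnothing$. Split the sample into two halves. The estimator for $\cM_K$ has three steps.

\begin{enumerate}
\item \emph{Choose a numerator.} For each value $u$ of $O_L^*$ and each $\lambda\in\{0,1/K,\dots,1\}$, let $\hat c_\lambda(u)$ be the first-half average of $I(O_L^*=u)G_L^{-1-\lambda}$. For $\lambda>0$, minimize $\sum_uw(u)^{1+\lambda}\hat c_\lambda(u)$ over $w\in\cQ_L$. By H\"older's inequality, the minimizer is obtained by setting $C_L=\hat c_\lambda$ and, for $j=L,\dots,1$,
\begin{equation}\label{e:recursion}
q_j(a|h)\propto C_j(h,a)^{-1/\lambda},\qquad C_{j-1}(o)=\sum_v\Big\{\sum_aC_j(o,v,a)^{-1/\lambda}\Big\}^{-\lambda}.
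\end{equation}
The minimum is $\hat\Omega(\lambda)=C_0$. Select the positive grid value $\lambda$ that maximizes $\{\lambda r-L^{-1}\log\hat\Omega(\lambda)\}/(1+\lambda)$, and call its minimizer $\hat w$. If some $\hat c_\lambda(u)$ is zero, use $\hat w=2^{-L}$.

\item \emph{Form the weights.} Let $w^{(b)}$ assign treatment by fair coin tosses on $I_1$ and on the $b$th window, and apply $\hat w$ separately to every other block. Write $\E^{(b)}$ for the corresponding expectation. Estimate it by weighting the second half by $w^{(b)}(O_K^*)/G_K$.

\item \emph{Estimate the blips.} Proceed for $b=B,\dots,1$. Let $j_b$ be the last time-point of $I_b$, and let $T_j$ be the part of $O_j^*$ that lies in the $b$th window. For $j\in I_b$, compute backwards
\[
\hat Q_{j_b}(T_{j_b})=\hat\E^{(b)}\Big[Y+\sum_{k>j_b}\hat\mu_k\,\Big|\,T_{j_b}\Big],\qquad
\hat Q_j(T_j)=\hat\E^{(b)}\big[\max_a\hat Q_{j+1}(T_j,V_{j+1},a)\,\big|\,T_j\big].
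\]
Let $\hat\psi_j(z)$ be the difference between the values of $\hat Q_j$ at $A_j=1$ and $A_j=0$, averaged over the window histories with $Z_j=z$ and truncated to $[-2,2]$. If some window history has an estimated probability that is not positive, return $\hat\psi=0$.
\end{enumerate}

Step 3 uses saturated Q-learning (Watkins, 1989) within a block and the pseudo-outcomes of G-estimation between blocks. Errors in later blips are thus amplified once per block rather than once per time-point.

Two changes are needed for $\cM_K^\circ$. In Step 1, we minimize
\[
\sum_uw(u)^{1+\lambda}\hat c_\lambda(u)\Big/\Big\{\sum_uw(u)\hat c_0(u)\Big\}^{1+\lambda}
\]
over all nonzero $w\ge0$, which gives $w\propto(\hat c_0/\hat c_\lambda)^{1/\lambda}$. In Step 3, we compute only $\hat\psi_K$ and use it at all time-points. The normalizing constant of the weights cancels.

\begin{theorem}\label{t:upper}
Under the conditions of Theorem~\ref{t:main}, the first estimator satisfies
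\[
\sup_{\cM_K}\E\|\hat\psi-\psi\|\le\exp\{-K\cE(r)+O(\sqrt K\log K)\}.
\]
The second satisfies the same bound over $\cM_K^\circ$, with $\cE^\circ$ in place of $\cE$. Both use the treatment probabilities, but no model for the covariates and no model for the outcome beyond the partial blips.
\end{theorem}

\subsection{Double robustness}

The treatment probabilities are usually unknown, and the analyst may have a working model for the omitted interactions. Suppose that an independent sample supplies positive estimates $\hat g_j$, estimates $\hat f_j$, and an estimate $\hat m\in[-1,1]$ of $\E[Y|O_K]$. We treat these as fixed. With $\rho=e^{\sqrt K}n^{-1/2}$, consider two conditions, each required for all time-points and histories.
\begin{itemize}
\item[(T)] $|\hat g_j-g_j|\le\rho$.
\item[(O)] The total variation distance between $\hat f_j$ and $f_j$ is at most $\rho$, and $|\hat m-\E[Y|O_K]|\le\rho$.
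\end{itemize}
The factor $e^{\sqrt K}$ leaves room for parametric rates whose constants are polynomial in $K$.

Run Steps 1 and 2 for $\cM_K$ with $\hat g_j$ in place of $g_j$. Step 3 uses the data only through estimates of the moments $\E^{(b)}[\xi]$, where
\begin{equation}\label{e:moments}
\xi=I(T_{j_b}=\tau),\qquad \xi=I(T_{j_b}=\tau)\,Y,\qquad\text{or}\qquad \xi=I(T_{j_b}=\tau,\ Z_k=z,\ A_k=a).
\end{equation}
We replace these estimates by a thresholded version of the augmented estimator (see Bang and Robins, 2005). Let $R_j$ and $R_j^+$ be the expectations of $\xi$ given $O_j$ and given $H_{j+1}$, computed under $(\hat f,\hat m)$ and the strategy $w^{(b)}$, with $R_K^+=\xi$. Let $\hat\varpi_j$ be the estimated weight accumulated up to time $j$, with $\hat\varpi_0=1$. Summing over the $n'$ patients $i$ of the second half, put
\[
\hat\Delta=\frac1{n'}\sum_{j=0}^K\sum_i\hat\varpi_{ij}(R_{ij}^+-R_{ij}),\qquad s=\frac1{n'}\sum_{j=0}^K\Big(\sum_i\hat\varpi_{ij}^2\Big)^{1/2}.
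\]
We estimate $\E^{(b)}[\xi]$ by $R_0+\hat\Delta\,I(|\hat\Delta|>e^{2\sqrt K}s)$, truncated to $[-1,1]$.

\begin{theorem}\label{t:dr}
Under the conditions of Theorem~\ref{t:main}, and uniformly over $\cM_K$, this estimator satisfies
\[
\E\|\hat\psi-\psi\|\le
\begin{cases}
\exp\{-K\cE(r)+O(\sqrt K\log K)\}&\text{if (T) holds,}\\
n^{-1/2}\exp\{O(\sqrt K\log K)\}&\text{if (O) holds.}
\end{cases}
\]
\end{theorem}

The estimator does not need to know which condition holds. It has the optimal exponent when only the treatment model is accurate, and it avoids the exponential cost of weighting when the other models are accurate. Condition (O) involves the covariate laws, so it is stronger than a correct treatment-free model.

\section{Illustration}\label{s:illustration}

Suppose that the pairs $(X_j,A_j)$ are independent and identically distributed over time, with treatment probability $g(a|X_j)$. The outcome may still depend on the whole history. Define the power means
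\[
\beta_\lambda(a,v)=\E[g(a|X)^{-\lambda}|V=v]^{-1/\lambda},\qquad \beta_0(a,v)=\exp\E[\log g(a|X)|V=v],
\]
and let $\beta_\lambda(v)=\beta_\lambda(0,v)+\beta_\lambda(1,v)$ and $q^{(\lambda)}(a|v)=\beta_\lambda(a,v)/\beta_\lambda(v)$. The usual stabilized weight is $\varpi^{\rm sw}=\prod_j\bar g(A_j|V_j)/g(A_j|X_j)$, where $\bar g(a|v)=\E[g(a|X)|V=v]$.

\begin{proposition}\label{p:iid}
In this design, under A.3:
\begin{itemize}
\item[(i)] $U(\lambda)=\lambda^{-1}\log\E[\beta_\lambda(V)^{-\lambda}]$, attained by the numerator $\prod_jq^{(\lambda)}(A_j|V_j)$. Also $U^\circ(\lambda)=-\log\E[\beta_\lambda(V)]$, attained by the numerator proportional to $\prod_j\beta_\lambda(A_j,V_j)$. In particular,
\[
U(0)=-\E[\log\beta_0(V)],\qquad U^\circ(0)=-\log\E[\beta_0(V)].
\]
\item[(ii)] Let $U^{\rm sw}=U(0)+\E[\KL\{\bar g(\cdot|V)\,\|\,q^{(0)}(\cdot|V)\}]$. If $n=\lceil e^{rK}\rceil$ with $0<r<U^{\rm sw}$, then the effective sample size $(\sum_i\varpi_i^{\rm sw})^2/\sum_i(\varpi_i^{\rm sw})^2$ is $e^{o_P(K)}$.
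\end{itemize}
\end{proposition}

At the threshold, the optimal strategy satisfies $\mathrm{logit}\,q^{(0)}(1|v)=\E[\mathrm{logit}\,g(1|X)|V=v]$. It averages the log-odds of treatment over the omitted covariates, whereas the usual numerator averages the probabilities. By Jensen's inequality, sharing parameters strictly lowers the threshold unless $\beta_0(V)$ is constant. This gain is specific to partial adjustment, since it vanishes both when $V$ is constant and when $V=X$.

For example, let $V$ and $W$ be independent Bernoulli$(1/2)$ variables. Let the probability of treatment be $\epsilon$ when $V=W=1$, as with a contraindication, and $1/2$ otherwise. Then $\beta_0(0)=1$ and $\beta_0(1)=(\sqrt\epsilon+\sqrt{1-\epsilon})/\sqrt2$. For $\epsilon=0.01$,
\[
U^\circ(0)\approx0.120,\qquad U(0)\approx0.128,\qquad U^{\rm sw}\approx0.185 .
\]
For $U(0)<r<U^{\rm sw}$, the usual weights degenerate while the error of our estimator is exponentially small. As $\epsilon\to0$, $U(0)$ remains below $\frac14\log2$ and $U^{\rm sw}\to\infty$. If $W$ is also retained, both thresholds are zero.

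\section{Discussion}\label{s:discussion}

Choosing the tailoring variables and choosing the interactions to model are separate decisions. Under our assumptions, only the second affects the exponential order of the required sample size. This supports the route taken by Talbot et al (2021), which is to model interactions generously and to simplify the decision rules afterwards. When some interactions must be left unmodeled, Theorems~\ref{t:main} and~\ref{t:threshold} give the cost. Because $U$ depends only on covariates and treatments, candidate sets of retained covariates can be compared before any outcome is examined.

The results have limitations. They are asymptotic in $K$, and the subexponential factors may dominate when follow-up is short. In particular, they do not exclude gains from fewer tailoring variables at a fixed $K$. We have not studied the finite-sample performance of the estimators. The least favorable outcome regressions depend on the whole history. This is the protection claimed by a method that relies on the treatment model alone (Robins and Ritov, 1997), but further knowledge of the outcome can reduce the cost, as Theorem~\ref{t:dr} shows. Finally, A.3 and A.4 exclude time-fixed covariates and absorbing treatments. Categorical time-fixed covariates can be handled by stratification if they are retained. Extensions to omitted time-fixed confounders and to continuous retained covariates remain open.

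\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Bang H, Robins JM (2005). Doubly robust estimation in missing data and causal inference models. \emph{Biometrics} 61.

Blackwell D (1956). An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics} 6.

Chatterjee S, Diaconis P (2018). The sample size required in importance sampling. \emph{Annals of Applied Probability} 28.

Derrida B (1981). Random-energy model: an exactly solvable model of disordered systems. \emph{Physical Review B} 24.

Girardi F, Oufkir A, Regula B, Tomamichel M, Berta M, Lami L (2025). Umlaut information. arXiv:2503.18910.

Hu Y, Wager S (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. \emph{Annals of Statistics} 51.

Imai K, Ratkovic M (2015). Robust estimation of inverse probability weights for marginal structural models. \emph{Journal of the American Statistical Association} 110.

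Kallus N, Santacatterina M (2018). Optimal balancing of time-dependent confounders for marginal structural models. arXiv:1806.01083.

Kuhn HW (1953). Extensive games and the problem of information. In \emph{Contributions to the Theory of Games II}.

Ma C, Zhu B, Jiao J, Wainwright MJ (2021). Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781.

Murphy SA (2003). Optimal dynamic treatment regimes. \emph{Journal of the Royal Statistical Society B} 65.

Robins JM (2004). Optimal structural nested models for optimal sequential decisions. In \emph{Proceedings of the Second Seattle Symposium in Biostatistics}.

Robins JM, Hern\'an MA, Brumback B (2000). Marginal structural models and causal inference in epidemiology. \emph{Epidemiology} 11.

Robins JM, Ritov Y (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine} 16.

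Sakaguchi S (2024). Policy learning for optimal dynamic treatment regimes with observational data. arXiv:2404.00221.

Seya N, Taguri M, Ishii T (2024). Estimation of time-varying treatment effects using marginal structural models dependent on partial treatment history. arXiv:2412.08042.

Talbot D, Moodie EEM, Diorio C (2021). Double robust estimation of partially adaptive treatment strategies. arXiv preprint.

van der Laan MJ, Luedtke AR (2015). Targeted learning of the mean outcome under an optimal dynamic treatment rule. \emph{Journal of Causal Inference} 3.

van der Laan MJ, Robins JM (2003). \emph{Unified Methods for Censored Longitudinal Data and Causality}. Springer.

Wallace MP, Moodie EEM (2015). Doubly-robust dynamic treatment regimen estimation via weighted least squares. \emph{Biometrics} 71.

Wang YX, Agarwal A, Dud\'ik M (2017). Optimal and adaptive off-policy evaluation in contextual bandits. \emph{ICML}.

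Watkins CJCH (1989). \emph{Learning from Delayed Rewards}. PhD thesis, University of Cambridge.

Zinkevich M (2003). Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}.
\par\endgroup

\section*{Appendix A - Blocks of time-points}

Throughout the appendices, $K$ is large and $C$ denotes constants that depend only on $\eta,\kappa,|\cV|$ and $r$. Two measures or functions are \emph{within a factor} $c$ if each is at most $c$ times the other. Appendices~A--C treat both models at once. A numerator is \emph{admissible} if it belongs to $\cQ_K$ in the time-specific case, or to $\cQ_K^\circ$ in the shared case. We omit the symbol $\circ$ unless the arguments differ.

Cut the time-points into arbitrary consecutive blocks of lengths $L_1,\dots,L_B$. The \emph{past} of a block consists of all covariates and treatments in earlier blocks. For an admissible $w$, we consider only pasts that have positive density under $P^w$. Let $e^{S_b}$ be the density of the conditional law of block $b$ given its past under $P^w$, with respect to the same conditional law under $P$. By the chain rule, $\sum_bS_b=\log\varpi_w$.

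\begin{lemma}\label{l:block}
\begin{itemize}
\item[(i)] For each past, there is an admissible numerator $w_b$ on $L_b$ time-points such that the conditional law of block $b$ under $P^w$ is within a factor $\kappa^4$ of $P^{w_b}$, and $e^{S_b}$ is within a factor $\kappa^6$ of $\varpi_{w_b}$.
\item[(ii)] Given admissible $w_1,\dots,w_B$, their normalized product is admissible, and (i) holds for it with these $w_b$.
\item[(iii)] $S_b\le CL_b$, and $P^w(S_b<-x\,|\,\past)\le e^{-x}$ for $x\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $o,o',o''$ for the past, the block and the remaining $L''$ time-points, and $u,u',u''$ for their retained parts. Under $P^w$, the conditional law of the block is proportional to
\[
\Big\{\int w(u,u',u'')\,F_{L''}(do''|o,o')\Big\}F_{L_b}(do'|o).
\]
By A.4, this measure is within a factor $\kappa^2$ of $h(u')F_{L_b}(do')$, where $h(u')=\int w(u,u',u'')F_{L''}(do'')$. Take $w_b=h/\int h\,dF_{L_b}$. Normalizing both measures gives the factor $\kappa^4$. If $w$ is a strategy, its later factors integrate to one, so $w_b$ is the product of its factors in the block and is again a strategy. Under $P$, the conditional law of the block is within a factor $\kappa^2$ of $G_{L_b}F_{L_b}$. This proves (i).

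A product of strategies is a strategy, and for any product numerator $h$ is proportional to the $b$th factor. This proves (ii).

Each value $u'$ has $F_{L_b}$-mass at least $\eta^{L_b}$, so $w_b\le\eta^{-L_b}$ and $\varpi_{w_b}\le\eta^{-2L_b}$. Finally, $P^w(S_b<-x|\past)=\E[e^{S_b}I(S_b<-x)|\past]\le e^{-x}$.
\end{proof}

For $0\le\lambda\le1$, the lemma gives
\begin{equation}\label{e:blockmoment}
\kappa^{-10}\,\E[\varpi_{w_b}^{1+\lambda}]\le\E^w[e^{\lambda S_b}|\past]\le\kappa^{10}\,\E[\varpi_{w_b}^{1+\lambda}].
\end{equation}
Note that $\E[\varpi_w^{1+\lambda}]=\E^w[\prod_be^{\lambda S_b}]$. Take two blocks, and use (i) for a lower bound and (ii) for an upper bound. It follows that $\Omega_{K+L}$ is within a factor $\kappa^{20}$ of $\Omega_K\Omega_L$. Fekete's lemma, applied to $\log\Omega_K\pm20\log\kappa$, shows that the limit in (\ref{e:U}) exists and that
\begin{equation}\label{e:fekete}
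|\log\Omega_K(\lambda)-K\lambda U(\lambda)|\le20\log\kappa\qquad\text{for every }K\ge1.
\end{equation}
For each $w$, the quantity $\lambda^{-1}\log\E^w[\varpi_w^\lambda]$ is nondecreasing in $\lambda$ and is at least $\KL(P^w\|P)\ge0$. For a strategy, it is at most $K\log(1/\eta)$. This gives the properties of $U$ stated after (\ref{e:U}).

\section*{Appendix B - Lower bounds in Theorem~\ref{t:main}}

For $M>0$, let $\Theta(M)$ be the minimum of $\E^w[\min(1,\varpi_w/M)]$ over admissible $w$. We first bound the regret in terms of $\Theta$, and then bound $\Theta$.

\subsection*{Least favorable outcome laws}

Deriving a least favorable regression from a convex program follows the single-strategy analysis of Ma et al (2021). Here the program is optimized over numerators, and its solution must be modified to satisfy the blip model.

\begin{lemma}\label{l:twopoint}
For every $M>0$, $\cR_K\ge\frac1{16}\min\{\Theta(M),M/n\}$. If $M\ge2n$, then also $\cR_K\ge\Theta(M)(1-\sqrt{2n/M})$.
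\end{lemma}

\begin{proof}
The admissible numerators form a compact convex subset of a finite-dimensional space. For $\cQ_K$, convexity is the theorem of Kuhn (1953): a mixture of two strategies is realized by using, at each time, the conditional probability of treatment given $H_j^*$ under the mixture.

Let $\phi(0)=0$ and $\phi'(x)=\min(1,x/M)$, and let $w_0$ minimize $\E[\phi(\varpi_w)]$ over admissible $w$. Put $m=\min(1,\varpi_{w_0}/M)$ and $\delta=\E^{w_0}[m]$. Then $0<\delta\le1$ and $\delta\ge\Theta(M)$. The first-order condition at $w_0$ and the inequality $m\le\varpi_{w_0}/M$ give, respectively,
\begin{equation}\label{e:m}
\min_w\E^w[m]=\delta,\qquad \E[m^2]\le\delta/M.
\end{equation}
Let $N_K(O_K^*)=\E^w[m|O_K^*]$, which does not depend on $w$. Fix $\theta\in(0,1]$. We construct two regressions $m_\pm$ with $|m_\pm|\le\theta m$.

\emph{Time-specific model.} For $j=K,\dots,1$, define
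\[
\nu_j(H_j^*)=\min_aN_j(H_j^*,a),\qquad N_{j-1}(O_{j-1}^*)=\E^q[\nu_j(H_j^*)|O^*_{j-1}].
\]
This is the dynamic program that minimizes $\E^q[m]$, so $\E[\nu_1(V_1)]=\delta$. Let $\pi_j=\nu_j(H_j^*)/N_j(O_j^*)\in[0,1]$, with $0/0=1$, and set
\[
m_\pm=\pm\theta(2A_1-1)\,m\prod_{j=1}^K\pi_j .
\]
Under this regression,
\[
Q_j=\pm\theta(2A_1-1)\,\nu_j(H_j^*)\prod_{k<j}\pi_k\qquad(1\le j\le K).
\]
Indeed, this holds for $j=K$ because $\pi_KN_K=\nu_K$. If it holds for some $j\ge2$, then $Q_j$ does not depend on $A_j$. Averaging over $V_j$ replaces $\nu_j$ by $N_{j-1}$, and $\pi_{j-1}N_{j-1}=\nu_{j-1}$. Hence $\psi_j=0$ for $j\ge2$ and $\psi_1=\pm2\theta\nu_1(V_1)$.

\emph{Shared model.} Applying (\ref{e:m}) to numerators concentrated on one value of $O_K^*$ shows that $N_K\ge\delta$ everywhere. Set
\[
m_\pm=\pm\theta\,\frac{\delta\,m}{N_K(O_K^*)}\cdot\frac1K\sum_{j=1}^K(2A_j-1).
\]
Then $Q_K=\pm\theta\delta K^{-1}\sum_j(2A_j-1)$, so $\psi_j=\pm2\theta\delta/K$ for every $j$.

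In both cases, let $Y\in\{-1,1\}$ have conditional mean $m_\pm$. The two laws belong to the model for every $\ell$. ``Always treat'' is optimal under $m_+$ and ``never treat'' is optimal under $m_-$. By (\ref{e:blip}), the two regrets of any strategy are nonnegative and sum to $2\theta\delta$.

The Hellinger affinity of the two laws is $\E[(1-m_+^2)^{1/2}]\ge1-\theta^2\delta/M$. The total variation distance between their $n$-fold products is therefore at most $\theta\sqrt{2n\delta/M}$. Integrating the sum of the regrets against the minimum of the two product densities gives
\[
\cR_K\ge\theta\delta\big(1-\theta\sqrt{2n\delta/M}\big).
\]
Taking $\theta=1$ proves the second claim. Taking $\theta=\min\{1,\sqrt{M/(8n\delta)}\}$ gives
\[
\cR_K\ge\tfrac12\min\{\delta,\sqrt{\delta M/(8n)}\}\ge\tfrac12\min\{\delta,M/(8n)\},
\]
which proves the first.
\end{proof}

\subsection*{Large weights under an arbitrary numerator}

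The next proof updates a tilting parameter by online gradient ascent (Zinkevich, 2003), in the spirit of the approachability argument of Blackwell (1956).

\begin{lemma}\label{l:tilt}
Let $t=r-\cE(r)$. Then $\Theta(e^{tK})\ge\exp\{-K\cE(r)-CK^{2/3}\}$.
\end{lemma}

\begin{proof}
By (\ref{e:E}),
\begin{equation}\label{e:t}
\lambda\{t-U(\lambda)\}\le\cE(r)\qquad\text{for }0\le\lambda\le1.
\end{equation}
Fix an admissible $w$. Use $B=\lceil K/L\rceil$ blocks of length at most $L=\lceil K^{1/3}\rceil$, and let $D_b=L_bt-S_b$. Then $\min(1,\varpi_we^{-tK})=\exp\{-(\sum_bD_b)_+\}$.

Let $\alpha=1/(L\sqrt B)$ and $\lambda_1=0$. Let $\lambda_{b+1}$ be the point of $[0,1]$ closest to $\lambda_b+\alpha D_b$, so that $\lambda_b$ is determined by the past of block $b$. For every $\lambda\in[0,1]$,
\[
(\lambda_{b+1}-\lambda)^2\le(\lambda_b-\lambda)^2+2\alpha D_b(\lambda_b-\lambda)+\alpha^2D_b^2 .
\]
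Summing over $b$ and maximizing over $\lambda$ gives
\begin{equation}\label{e:ogd}
\Big(\sum_bD_b\Big)_+\le\sum_b\lambda_bD_b+\frac1{2\alpha}+\frac\alpha2\sum_bD_b^2 .
\end{equation}

Let $\zeta_b=\E^w[e^{\lambda_bS_b}|\past]$, and let $\tilde P$ be the probability measure with density $\prod_be^{\lambda_bS_b}/\zeta_b$ with respect to $P^w$. Since $\E^w[S_b|\past]\ge0$, Jensen's inequality gives $\zeta_b\ge1$. The tail bound of Lemma~\ref{l:block}(iii) thus remains valid under $\tilde P$, and $\tilde\E[D_b^2]\le CL^2$. By (\ref{e:blockmoment}) and (\ref{e:fekete}), we also have $\log\zeta_b\ge L_b\lambda_bU(\lambda_b)-C$. We now change measure and apply Jensen's inequality, (\ref{e:ogd}) and (\ref{e:t}) in turn:
\begin{align*}
-\log\E^w\big[e^{-(\sum_bD_b)_+}\big]
&\le\tilde\E\Big[\Big(\sum_bD_b\Big)_++\sum_b(\lambda_bS_b-\log\zeta_b)\Big]\\
&\le\tilde\E\Big[\sum_b(\lambda_bL_bt-\log\zeta_b)\Big]+CL\sqrt B\\
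&\le K\cE(r)+CB+CL\sqrt B .
\end{align*}
Both $B$ and $L\sqrt B$ are $O(K^{2/3})$, and the bound does not depend on $w$.
\end{proof}

Apply Lemma~\ref{l:twopoint} with $M=e^{tK}$. Since $M/n\ge\frac12e^{-K\cE(r)}$, Lemma~\ref{l:tilt} gives the lower bounds on the regret in Theorem~\ref{t:main}. The lower bounds for the blips follow from (\ref{e:plugin}). The upper bounds follow from (\ref{e:plugin}) and Theorem~\ref{t:upper}, which is proved in Appendix~D.

\section*{Appendix C - The threshold}

\subsection*{Proof of Theorem~\ref{t:threshold}}

Let $J_N$ be the infimum of $\E^w[S|\past]$ over all horizons, admissible numerators, blocks of length $N$ and pasts, where $S$ is the log-density of the block as in Appendix~A. Then $0\le J_N\le CN$, and the chain rule gives $J_{N+N'}\ge J_N+J_{N'}$. Hence $J_N/N\to J:=\sup_NJ_N/N$.

Cut any block of length $N$ into sub-blocks of length $L=\lfloor\sqrt N\rfloor$ and a shorter remainder. Its log-density is the sum of theirs. Their conditional means sum to at least $\lfloor N/L\rfloor J_L=NJ-o(N)$. By Lemma~\ref{l:block}(iii), the centered terms are martingale differences with second moments at most $CL^2$, so their sum has standard deviation $O(N^{3/4})$. Therefore
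\begin{equation}\label{e:lln}
\E^w[(NJ-S)_+|\past]=o(N),
\end{equation}
uniformly over horizons, numerators, blocks and pasts.

We now show that $J=U(0)$. Choose a block of length $N$, a numerator and a past such that $\E^w[S|\past]\le NJ+1$. By (\ref{e:lln}), $\E^w[(S-NJ)_+|\past]=o(N)$. Lemma~\ref{l:block}(i) then supplies an admissible $w'$ on $N$ time-points with
\[
\E^{w'}[(\log\varpi_{w'}-NJ)_+]=o(N).
\]
Let $w''$ be the normalized product of any number of copies of $w'$. By Lemma~\ref{l:block}(ii), each of its blocks satisfies $\E^{w''}[S_b|\past]\le N(J+\epsilon_N)$, where $\epsilon_N\to0$ does not depend on the number of copies or on the past. The inequality $e^x\le1+x+x^2e^{x_+}$ and Lemma~\ref{l:block}(iii) give
\[
\E^{w''}[e^{\lambda S_b}|\past]\le\exp\{\lambda N(J+\epsilon_N)+C'_N\lambda^2\}
\]
for a constant $C'_N$. Multiplying over blocks yields $U(\lambda)\le J+\epsilon_N+C'_N\lambda/N$. Letting $\lambda\to0$ and then $N\to\infty$ shows that $U(0)\le J$.

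Conversely, by Jensen's inequality and (\ref{e:fekete}),
\[
J_K\le\min_w\KL(P^w\|P)\le\lambda^{-1}\log\Omega_K(\lambda)\le KU(\lambda)+C/\lambda .
\]
Divide by $K$, let $K\to\infty$ and then let $\lambda\to0$. This proves both $J=U(0)$ and the Kullback--Leibler formula.

If $r<t<U(0)$, then (\ref{e:lln}) with $N=K$ shows that $P^w(\varpi_w\ge e^{tK})\to1$ uniformly in $w$. Thus $\Theta(e^{tK})\to1$, and the second claim of Lemma~\ref{l:twopoint} gives $\liminf\cR_K\ge1$. If $r>U(0)$, then $\cE(r)>0$ and Theorem~\ref{t:main} applies. \qed

\subsection*{Proof of Corollary~\ref{c:choice}}

Replacing $V_j$ by a function of $V_j$ preserves A.3 and A.4 and shrinks both classes of numerators. This gives (i). In (ii), $q=g$ is a strategy and $\varpi_q=1$. For (iii), the chain rule and Pinsker's inequality give
\[
\KL(P^q\|P)\ge2\sum_j\E^q\big[\{q_j(1|H_j^*)-g_j(1|H_j)\}^2\big].
\]
Given $(O_{j-1},V_j)$, the probability $q_j$ is fixed, and $W_j$ has the same law under $P^q$ as under $P$. Each expectation is therefore at least $\sigma^2$, and Theorem~\ref{t:threshold} completes the proof. \qed

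\section*{Appendix D - Proof of Theorem~\ref{t:upper}}

Here $L=\lceil\sqrt K\rceil$ and the blocks are those of Section~\ref{s:algorithm}. In the shared case we normalize the numerators, which does not change the estimator.

\subsection*{The numerator}

Let $c_\lambda(u)=\E[I(O_L^*=u)G_L^{-1-\lambda}]$. Then $\E[\varpi_w^{1+\lambda}]=\sum_uw(u)^{1+\lambda}c_\lambda(u)$, so the population version of the criterion in Step 1 has minimum $\Omega_L(\lambda)$. We have $c_\lambda(u)\ge\eta^L$, and the averaged variables are at most $\eta^{-2L}$. By Hoeffding's inequality, all $\hat c_\lambda(u)$ are within a factor 2 of $c_\lambda(u)$, except with probability $\exp(CL-ne^{-CL})$. The exceptional event is negligible, since $\|\hat\psi-\psi\|\le4K$. We condition on a first half outside it.

The empirical criterion is then within a factor 8 of the population criterion. Thus $\hat\Omega$ is within a factor 8 of $\Omega_L$ on the grid, and $\E[\varpi_{\hat w}^{1+\lambda}]\le64\,\Omega_L(\lambda)$ at the selected $\lambda$.

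Restricting the supremum in (\ref{e:E}) to the grid costs at most $C/K$. Indeed, $U$ is bounded and nondecreasing, so a value $\lambda\ge1/K$ can be rounded down at this cost, while the objective is $O(1/K)$ on $(0,1/K]$. By (\ref{e:fekete}), the selected $\lambda$ therefore satisfies
\begin{equation}\label{e:selected}
\frac\lambda{1+\lambda}\{r-U(\lambda)\}\ge\cE(r)-C/L .
\end{equation}
At most three blocks of $w^{(b)}$ use coin tosses. By Lemma~\ref{l:block}(ii), (\ref{e:blockmoment}) and (\ref{e:fekete}), its weight $\varpi$ satisfies
\begin{equation}\label{e:weightmoment}
\E[\varpi^{1+\lambda}]\le\kappa^{10B}\eta^{-3L}\{64\,\Omega_L(\lambda)\}^{K/L}\le\exp\{K\lambda U(\lambda)+CL\}.
\end{equation}

\subsection*{The moments}

The Euclidean norm is at most the $\ell_{1+\lambda}$ norm. Jensen's inequality, (\ref{e:selected}) and (\ref{e:weightmoment}) thus give
\begin{equation}\label{e:noise}
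\frac1{n'}\,\E\Big(\sum_i\varpi_i^2\Big)^{1/2}\le\frac{\{n'\,\E[\varpi^{1+\lambda}]\}^{1/(1+\lambda)}}{n'}\le\exp\{-K\cE(r)+CL\}.
\end{equation}
By symmetrization, the weighted average of any $\xi$ with $|\xi|\le1$ has mean absolute error at most twice the left side. Let $\varepsilon$ be the largest error among the estimates of the moments (\ref{e:moments}), over all the windows used. Since $\ell\le L$, there are at most $e^{CL}$ such moments. Hence
\begin{equation}\label{e:eps}
\E[\varepsilon]\le\exp\{-K\cE(r)+CL\}.
\end{equation}

\subsection*{The blips}

It remains to prove the following deterministic bound, which holds for any estimates of the moments (\ref{e:moments}):
\begin{equation}\label{e:stable}
\|\hat\psi-\psi\|\le\exp(C\sqrt K\log K)\,\varepsilon .
\end{equation}
Consider $\cM_K$ and fix $b$. For $j\in I_b$, put $\bar Q_j(T_j)=\E^{(b)}[Q_j(O_j^*)|T_j]$. Under $w^{(b)}$, the treatment $A_j$ is independent of $H_j^*$. Moreover, $Z_j$ is a function of $(T_{j-1},V_j)$, because $\ell\le L$. The blip model gives
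\begin{equation}\label{e:Qbar}
\bar Q_j(T_{j-1},V_j,a)=\E^{(b)}[Q_j(H_j^*,0)|T_{j-1},V_j]+a\,\psi_j(Z_j).
\end{equation}
The contrast of $\bar Q_j$ in $a$ is therefore $\psi_j(Z_j)$, and
\[
\max_a\bar Q_j(T_{j-1},V_j,a)=\E^{(b)}[\max_aQ_j(H_j^*,a)|T_{j-1},V_j].
\]
Together with (\ref{e:blip}) at time $j_b$, this shows that the $\bar Q_j$ satisfy the recursion of Step 3 with the true expectations and the true $\mu_k$.

Every window history has probability at least $(\eta/2)^{2L}$ under $w^{(b)}$. If $\varepsilon$ exceeds half this number, (\ref{e:stable}) follows from $\|\hat\psi-\psi\|\le4K$. Otherwise, all estimated window probabilities are positive. The estimated transition probabilities then form probability vectors and have error at most $e^{CL}\varepsilon$. The same error bound holds for the estimated conditional mean of $Y+\sum_{k>j_b}\hat\mu_k$, with the $\hat\mu_k$ regarded as fixed functions. Indeed, its numerator is a combination of at most $e^{CL}$ moments with coefficients in $[0,2]$.

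Let $e_b=\sum_{k\ge\min I_b}\max_z|\hat\psi_k(z)-\psi_k(z)|$ and $e_{B+1}=0$. We obtain
\[
\max|\hat Q_{j_b}-\bar Q_{j_b}|\le e_{b+1}+e^{CL}\varepsilon .
\]
Taking a maximum or an average does not increase a uniform error, and $|\bar Q_j|\le1$. Each backward step within the block thus adds at most $e^{CL}\varepsilon$. After enlarging $C$, every blip in $I_b$ has error at most $2e_{b+1}+e^{CL}\varepsilon$, and
\[
e_b\le(1+2L)\,e_{b+1}+Le^{CL}\varepsilon .
\]
Iterating over the $B\le L$ blocks proves (\ref{e:stable}).

For $\cM_K^\circ$, only the last window is used, and $w^{(B)}$ does not depend on the variables in that window. Given its past, the window is therefore generated by the $f_j$ and by fair coins. The bound $(\eta/2)^{2L}$, the identity $\E^{(B)}[Y|O_K^*]=Q_K$ and (\ref{e:Qbar}) at $j=K$ all remain valid. Every value of the recent history can occur at time $K$, so $\|\hat\psi-\psi\|\le Ke^{CL}\varepsilon$.

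Theorem~\ref{t:upper} now follows from (\ref{e:eps}) and (\ref{e:stable}). \qed

\section*{Appendix E - Double robustness}

By (\ref{e:stable}), it suffices to bound $\E[\varepsilon]$ for the new moment estimates. Condition on the first half, and fix $b$ and $\xi$. Let $\varpi_j=\E[\varpi|O_j]$ be the true weight accumulated up to time $j$. The fitted and true laws assign treatment by the same strategy, so $\E^{(b)}[R_j^+]=\E^{(b)}[R_{j+1}]$ for $j<K$. Telescoping gives
\begin{equation}\label{e:telescope}
\E^{(b)}[\xi]=R_0+\sum_{j=0}^K\E[\varpi_j(R_j^+-R_j)].
\end{equation}

\emph{Suppose that (T) holds.} By A.3, every product of estimated treatment probabilities is within a factor $1+CK\rho$ of the true product. The analysis of Step 1 in Appendix~D therefore holds with different constants. By (\ref{e:telescope}), the bias of $R_0+\hat\Delta$ is at most $CK^2\rho$. Symmetrization gives $\E|\hat\Delta-\E\hat\Delta|\le4\E[s]$, and thresholding changes the estimate by at most $e^{2\sqrt K}s$. Since $\E[\varpi_j^{1+\lambda}]\le\E[\varpi^{1+\lambda}]$, the argument for (\ref{e:noise}) gives $\E[s]\le\exp\{-K\cE(r)+CL\}$. Also $\rho\le\exp\{-K\cE(r)+L\}$, because $\cE(r)\le r/2$. Summing over the moments yields (\ref{e:eps}).

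\emph{Suppose that (O) holds.} Whatever $\hat g$ is, $w^{(b)}$ is a strategy. We have $|\E[R_j^+-R_j|O_j]|\le2\rho$, so (\ref{e:telescope}) gives $|R_0-\E^{(b)}[\xi]|\le2(K+1)\rho$.

Fix $j$ and condition on the histories $O_{ij}$ of all second-half patients. The weights $\hat\varpi_{ij}$ are then fixed. The variables $R_{ij}^+-R_{ij}$ are independent, and each lies in an interval of length 2. By the Hoeffding and Cauchy--Schwarz inequalities,
\[
\Big|\sum_i\hat\varpi_{ij}(R_{ij}^+-R_{ij})\Big|\le(2\rho\sqrt{n'}+K)\Big(\sum_i\hat\varpi_{ij}^2\Big)^{1/2}
\]
except with probability $2e^{-K^2/2}$. For large $K$, $2\rho\sqrt{n'}+K\le e^{2\sqrt K}$. A union bound over time-points and moments shows that every correction $\hat\Delta$ is discarded, except with probability $e^{CL-K^2/2}$. Since $\varepsilon\le2$,
\[
\E[\varepsilon]\le2(K+1)\rho+2e^{CL-K^2/2}\le e^{CL}n^{-1/2}.
\]
This proves Theorem~\ref{t:dr}. \qed

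\section*{Appendix F - Independent time-points}

\emph{Proof of Proposition~\ref{p:iid}(i).} Here $\kappa=1$. By (\ref{e:fekete}), $\lambda U(\lambda)=\log\Omega_1(\lambda)$, so repeating the best one-step numerator is optimal. The same holds in the shared case. For one time-point,
\[
c_0(v,a)=P(V=v),\qquad c_\lambda(v,a)=P(V=v)\,\beta_\lambda(a,v)^{-\lambda}.
\]
Formula (\ref{e:recursion}) gives the strategy $q^{(\lambda)}$ and $\Omega_1=\E[\beta_\lambda(V)^{-\lambda}]$. Over $\cQ_1^\circ$, H\"older's inequality gives $w\propto(c_0/c_\lambda)^{1/\lambda}=\beta_\lambda(a,v)$ and $\Omega_1^\circ=\E[\beta_\lambda(V)]^{-\lambda}$. Letting $\lambda\to0$ gives the thresholds. \qed

When $V$ is constant, $U(0)$ is the umlaut information between $X$ and $A$. In that case, the one-step power-mean minimizers are known; see Girardi et al (2025) and the references there.

\medskip
\emph{Proof of Proposition~\ref{p:iid}(ii).} The argument is the one used for the random energy model (Derrida, 1981). Let $S=\log\{\bar g(A|V)/g(A|X)\}$ and $\varphi(\theta)=\log\E[e^{\theta S}]$. Then $\varphi(0)=\varphi(1)=0$ and
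\[
\varphi'(1)=\E\Big[\sum_a\bar g(a|V)\log\frac{\bar g(a|V)}{\beta_0(a,V)}\Big]=U^{\rm sw}.
\]
Because $U^{\rm sw}>0$, the bounded variable $S$ is not constant. The function $\theta\varphi'(\theta)-\varphi(\theta)$ therefore increases strictly from 0 to $U^{\rm sw}$ on $[0,1]$. Choose $\theta\in(0,1)$ at which it equals $r$.

For $0<\theta'<\theta$, Cram\'er's theorem gives $nP\{\log\varpi^{\rm sw}\ge K\varphi'(\theta')\}\to\infty$. Hence $\max_i\varpi_i^{\rm sw}\ge\exp\{K\varphi'(\theta)-o_P(K)\}$. On the other hand,
\[
\sum_i\varpi_i^{\rm sw}\le\Big\{\sum_i(\varpi_i^{\rm sw})^\theta\Big\}^{1/\theta},\qquad \E\Big[\sum_i(\varpi_i^{\rm sw})^\theta\Big]=ne^{K\varphi(\theta)}\le2e^{K\theta\varphi'(\theta)}.
\]
By Markov's inequality, $\sum_i\varpi_i^{\rm sw}=O_P(e^{K\varphi'(\theta)})$. The effective sample size lies between 1 and $(\sum_i\varpi_i^{\rm sw}/\max_i\varpi_i^{\rm sw})^2$, so it is $e^{o_P(K)}$. \qed

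\end{document}
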